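# On Uniform Improvement by Joint Training in Covariate Shift Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint trained elastic net uses unlabeled feature data to shrink supervised predictions. Ryan and Culp (2015) proved that sufficiently weak shrinking lowers the unlabeled prediction risk when the unknown parameters satisfy an inequality. How weak it must be also depends on those parameters. This paper determines when a single data-driven choice of the tuning parameters lowers the risk at every coefficient vector and every error variance.

For least squares, an explicit rule does so whenever the unlabeled matrix has rank at least three and its leading extrapolation vector is not one of its singular vectors. The rule alternates between two values of the second tuning parameter, and its gain has the optimal James–Stein order. Unlike earlier results on minimax tuning of a prescribed penalty, it needs no eigenvalue condition. A version holds for uncorrelated errors with bounded third moments. For a nonzero elastic net penalty, no predictor can uniformly improve the risk studied by Ryan and Culp. A necessary and sufficient condition follows for every full rank labeled design and almost every unlabeled design.

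**Keywords:** joint training, covariate shift, minimax tuning, Stein effect

## 1. Introduction

Under covariate shift, the cases to be predicted may lie far from the labeled cases, and supervised predictions can be highly variable. The joint trained elastic net (Culp, 2013; Ryan and Culp, 2015) responds by penalizing the size of the unlabeled predictions. A parameter $\gamma_1$ sets the strength of this penalty, and a parameter $\gamma_2$ sets its shape. The shift is measured by the eigenvalues $\tau_1\ge\tau_2\ge\cdots$ of $(X_L^TX_L)^{-1}X_U^TX_U$, where $X_L$ and $X_U$ are the labeled and unlabeled model matrices.

The main result of Ryan and Culp (2015), their Theorem 9, fixes $\gamma_2=\infty$. It gives a condition on $(\beta,\sigma^2)$ under which the unlabeled risk decreases as $\gamma_1$ leaves zero. The condition always holds for least squares (their Corollary 10). As in Hoerl and Kennard (1970), however, the useful range of $\gamma_1$ depends on the unknown parameters, and every fixed $\gamma_1>0$ is arbitrarily worse than least squares for some $\beta$. The aim here is to reverse the quantifiers and find one tuning rule that works for all $(\beta,\sigma^2)$.

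The closest earlier work is on minimax ridge regression. Least squares can be dominated in three or more dimensions if the shrinkage directions are designed for the purpose (Berger, 1976; Strawderman, 1978; Maruyama and Strawderman, 2005). When the directions are prescribed, the known results require the largest eigenvalue of an associated matrix to be less than half its trace (Bock, 1975; Casella, 1980, 1985). For $\gamma_2=\infty$ this trace condition reads $\tau_1^2<\sum_{i\ge2}\tau_i^2$. It fails when one direction of extrapolation is dominant, which is the situation that motivates joint training.

Later work on covariate shift treats minimax estimation over bounded parameter sets (Lei et al., 2021; Liu et al., 2025), the asymptotically optimal ridge penalty (Patil et al., 2024), and tuning up to a remainder term (Wang, 2023). These results do not give exact domination over the whole parameter space.

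Theorem 4 below removes the trace condition. It replaces it with a condition on one eigenvector, which holds for almost every $X_U$ as soon as the labeled features are correlated. Theorem 8 combines this result with converses that cover every elastic net.

Section 2 gives an informal overview, and Section 3 sets up the problem. The geometric construction is in Section 4, and the risk results are in Section 5. Section 6 works through an example, Section 7 discusses limitations, and Appendix A contains the proofs.

## 2. The Value of a Second Tuning Parameter

This section is heuristic and is not used in the proofs. By the identity of Stein (1981), the benefit of weak shrinking is the divergence of a vector field, and its cost is quadratic in that field. With $\gamma_2=\infty$, the field must follow a linear flow whose expansion rates are $\tau_1^2,\tau_2^2,\ldots$. Benefit can exceed cost everywhere if the volume of a transported set grows faster than its squared radius.

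After time $T$, this flow has turned the unit ball into a needle with volume of order $\exp(T\sum_i\tau_i^2)$ and squared radius $\exp(2T\tau_1^2)$. Comparing the two gives the trace condition.

A finite $\gamma_2$ supplies a second flow, which typically moves the axis of the needle. Running it briefly sweeps the needle through a fan. The radius changes by a bounded factor, while the volume is multiplied by at least the order of $\exp\{T(\tau_1^2-\tau_2^2)\}$. The ratio of volume to squared radius is now at least of order
$$\exp\{T(\tau_3^2+\tau_4^2+\cdots)\}.$$
The two leading eigenvalues have canceled, so any positive third eigenvalue suffices.

The smoothing effect of switching between flows is known from piecewise deterministic Markov processes (Bakhtin and Hurth, 2012; Benaïm et al., 2015). That idea is borrowed here, although no result from that theory is needed.

## 3. Tuning Rules in the Joint Training Framework

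The matrices $X_L$ and $X_U$ are fixed, with $p$ columns and with $|L|$ and $|U|$ rows. Unmarked norms are Euclidean or operator norms. In the reduced form of Ryan and Culp (2015, Equation 9), the joint trained elastic net is
$$\widehat\beta_{\gamma,\lambda}=\arg\min_b\ \|Y_L-X_Lb\|^2+\gamma_1b^TP_{\gamma_2}b+\lambda_1\|b\|_1+\lambda_2\|b\|^2,\tag{1}$$
where $P_{\gamma_2}=\gamma_2X_U^T(X_UX_U^T+\gamma_2I)^{-1}X_U$ and $P_\infty=X_U^TX_U$. The value $\gamma_1=0$ gives the supervised estimate $\widehat\beta^{(\mathrm{SUP})}_\lambda$, and $\gamma_1=\infty$ imposes $X_Ub=0$. Put $G=X_L^TX_L$ and $m=\operatorname{rank}(X_U)\ge1$.

*Assumption 1:* $\operatorname{rank}(X_L)=p<|L|$.

*Assumption 2:* $Y_L\sim N(X_L\beta,\sigma^2I)$, with $\beta\in\mathbb R^p$ and $\sigma^2>0$ unknown.

Fix $\lambda\in[0,\infty)^2$. A *tuning rule* is a measurable function $\hat\gamma$ of $Y_L$ with values in $[0,\infty]\times(0,\infty]$. It may depend on $X_L$, $X_U$ and $\lambda$. Its *gain* is
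$$\Delta(\beta,\sigma^2)=\mathbb E\Big[\|X_U(\widehat\beta^{(\mathrm{SUP})}_\lambda-\beta)\|^2-\|X_U(\widehat\beta_{\hat\gamma,\lambda}-\beta)\|^2\,\Big|\,\phi\Big].$$
When $\lambda_1>0$, $\phi$ is an event of positive probability that specifies the supervised active set and signs, as in Theorem 9 of Ryan and Culp (2015). When $\lambda_1=0$ there is no conditioning, as in their Corollaries 10 and 11. A rule *dominates* if $\Delta\ge0$ everywhere and $\Delta>0$ somewhere.

Let $u_1,\ldots,u_m$ be orthonormal eigenvectors of $X_UG^{-1}X_U^T$ with eigenvalues $\tau_1\ge\cdots\ge\tau_m>0$. These are the unlabeled extrapolation vectors of Ryan and Culp at $\gamma_2=\infty$. With $O=(u_1,\ldots,u_m)$, define
$$Z=O^TX_U,\qquad K=\operatorname{diag}(\tau_1,\ldots,\tau_m),\qquad D(\gamma_2)=\gamma_2(ZZ^T+\gamma_2I)^{-1},\qquad D(\infty)=I.$$

**Proposition 1** *Let Assumptions 1 and 2 hold, and put $x=Z\widehat\beta^{(\mathrm{OLS})}$ and $\mu=Z\beta$. Then $x\sim N(\mu,\sigma^2K)$, the loss of any $b$ is $\|X_U(b-\beta)\|^2=\|Zb-\mu\|^2$, and*
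$$Z\widehat\beta_{\gamma,0}=\{I+\gamma_1KD(\gamma_2)\}^{-1}x.$$

## 4. Geometry of Two Shrinkage Flows

*Assumption 3:* $m\ge3$, and $u_1$ is not an eigenvector of $X_UX_U^T$.

Fix any $t\in(0,\infty)$. The values $\gamma_2=\infty$ and $\gamma_2=t$ give the matrices
$$D_1=I,\qquad D_2=D(t),\qquad B_j=K^2D_j\quad(j=1,2).$$
Let $e_1$ be the first coordinate vector and $\Pi=I-e_1e_1^T$. By Assumption 3, $e_1$ is not an eigenvector of $ZZ^T$. Hence it is not an eigenvector of $D_2$ or of $B_2$, and the constants
$$\theta=\frac{\|\Pi B_2e_1\|}{\|B_2\|}\in(0,1],\qquad \delta=\frac{\theta}{16\|B_2\|},\qquad T=\frac{\log(720/\theta^2)}{\tau_3^2+\cdots+\tau_m^2}$$
are positive and finite. Proposition 2 says that the second flow spends little time near the first axis.

**Proposition 2** *Let Assumptions 1 and 3 hold. If $z\ne0$, $0<\varepsilon\le1$ and $y(s)=e^{-sB_2}z$, then*
$$\frac1\delta\int_0^\delta\frac{ds}{\varepsilon^2y_1(s)^2+\|\Pi y(s)\|^2}\le\frac{180}{\theta^2\varepsilon\|z\|^2}.$$

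Put $q(z)=1/(1+\|z\|^2)$. Transporting $q$ along the first flow and then along the second gives two positive functions,
$$\begin{aligned}
f_1(z)&=\int_0^Te^{-s\operatorname{tr}B_1}\,q(e^{-sB_1}z)\,ds,\\
f_2(z)&=\int_0^\delta\Big(1-\frac s\delta\Big)e^{-T\operatorname{tr}B_1-s\operatorname{tr}B_2}\,q(e^{-TB_1}e^{-sB_2}z)\,ds.
\end{aligned}\tag{2}$$

**Proposition 3** *Let Assumptions 1 and 3 hold. For all $z\in\mathbb R^m$,*
$$\operatorname{div}\{f_1(z)B_1z+f_2(z)B_2z\}\ge q(z)/2.\tag{3}$$
*There is also a constant $C$ such that*
$$\|\nabla^kf_j(z)\|\le C(1+\|z\|)^{-2-k}\qquad(j=1,2;\ k=0,1,2).\tag{4}$$

## 5. Performance Bounds

### 5.1 A Dominating Rule

Let $S$ be the least squares residual sum of squares. Fix a nonzero vector $r_0$ with $X_L^Tr_0=0$. Set $J=1$ if $r_0^TY_L\ge0$, and $J=2$ otherwise. For a constant $\eta>0$, the proposed rule is
$$\hat\gamma_1=\eta\,f_J\big(x/\sqrt S\big),\qquad \hat\gamma_2=\begin{cases}\infty,&J=1,\\ t,&J=2.\end{cases}\tag{5}$$

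**Theorem 4** *Let Assumptions 1–3 hold and $\lambda=0$. There are $\eta_0,c>0$, depending only on $X_L$, $X_U$ and $t$, such that Rule (5) with $0<\eta\le\eta_0$ satisfies*
$$\mathbb E\|X_U(\widehat\beta_{\hat\gamma,0}-\beta)\|^2\le\mathbb E\|X_U(\widehat\beta^{(\mathrm{OLS})}-\beta)\|^2-\frac{c\,\eta\,\sigma^4}{\sigma^2+\|X_U\beta\|^2}$$
*for every $\beta\in\mathbb R^p$ and every $\sigma^2>0$.*

Least squares is minimax for each $\sigma^2$, so this joint trained estimator is minimax in finite samples. The residual sign $J$ acts as a fair coin. By convexity of the loss, the bound also holds for the average of the two fits.

The order of the gain in $\|X_U\beta\|$ cannot be improved by any predictor. Give the coordinates of $\mu$ independent priors proportional to $\cos^2(\pi\mu_i/2R)$ on $[-R,R]$, as in Bickel (1981). The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $\sum_i\{(\sigma^2\tau_i)^{-1}+\pi^2/R^2\}^{-1}$. Thus the gain is at most $\pi^2\sigma^4\sum_i\tau_i^2/R^2$ somewhere in that cube.

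Normality can be dropped if bounds on the error moments are available. The errors need not be independent or symmetric.

**Theorem 5** *Let Assumptions 1 and 3 hold, let $\lambda=0$, and fix $\sigma_0,M>0$. In Rule (5), replace $J$ by an independent fair coin and $\sqrt S$ by a constant $a$. There are $a,\eta,c>0$ such that the gain is at least $c/(1+\|X_U\beta\|^2)$ for every $\beta$ and every distribution of $\epsilon=Y_L-X_L\beta$ satisfying*
$$\mathbb E\epsilon=0,\qquad \operatorname{Var}(\epsilon)=\sigma^2I\ \text{ for some }\sigma\ge\sigma_0,\qquad \mathbb E\|\epsilon\|^3\le M.$$

### 5.2 Limits on Uniform Improvement

The restriction to $\lambda=0$ is unavoidable, because the elastic net is a Bayes estimator conditionally on $\phi$. The argument combines the orthant-wise normal form of the lasso posterior (Hans, 2009) with the treatment of selection in Yekutieli (2012). It allows $p>|L|$.

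**Proposition 6** *Let Assumption 2 hold and $\lambda\ne0$. Let $\mathcal A$ be the active set specified by $\phi$, with $\mathcal A=\{1,\ldots,p\}$ if $\lambda_1=0$. Suppose that $X_{L\mathcal A}^TX_{L\mathcal A}+\lambda_2I$ is positive definite. If a predictor of $X_U\beta$ has conditional risk no larger than that of $X_U\widehat\beta_\lambda^{(\mathrm{SUP})}$ for all $(\beta,\sigma^2)$, then the two predictors agree almost surely on $\phi$.*

The next result shows that Theorem 4 would be false if $\gamma_2$ were held at infinity. It expresses, for arbitrary measurable rules, the conflict between minimaxity and stabilizing the noisiest direction that was studied by Casella (1985).

**Proposition 7** *Let Assumptions 1 and 2 hold, with $\lambda=0$, $m\ge2$ and $\tau_1>\tau_2+\cdots+\tau_m$. Then no rule with $\hat\gamma_2\equiv\infty$ dominates. If $G$ is a multiple of the identity, no rule dominates at all.*

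### 5.3 A Necessary and Sufficient Condition

**Theorem 8** *Let Assumptions 1 and 2 hold, and fix $X_L$ and $|U|$. For Lebesgue almost every $X_U$, and for every $\lambda$ and $\phi$, a dominating tuning rule exists if and only if all three of the following hold:*

1. *$\lambda=0$;*
2. *$\min(p,|U|)\ge3$;*
3. *$X_L^TX_L$ is not a multiple of the identity, or $\tau_1<\tau_2+\cdots+\tau_m$.*

*When they hold, some rule has gain at least $c\sigma^4/(\sigma^2+\|X_U\beta\|^2)$ for all $(\beta,\sigma^2)$, where $c>0$.*

For standardized features, $X_L^TX_L$ is a correlation matrix. One nonzero correlation therefore suffices for the third condition, however severe the shift.

## 6. An Example

Let $p=|U|=3$ and $X_U=\operatorname{diag}(10,1,1)$. Let $G$ be the correlation matrix with $G_{12}=r$ and $G_{13}=G_{23}=0$, where $|r|\le1/2$. With $\kappa=1/(1-r^2)$,
$$X_UG^{-1}X_U^T=\begin{pmatrix}100\kappa&-10r\kappa&0\\-10r\kappa&\kappa&0\\0&0&1\end{pmatrix}.$$
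Here $\tau_1\ge100\kappa$ and $\tau_2+\tau_3\le\kappa+1$. By Proposition 7, no way of choosing $\gamma_1$ dominates least squares when $\gamma_2=\infty$.

The classical trace condition also fails at every finite $\gamma_2$. Write $k_i$ for the columns of the displayed matrix. Then $K^2D(\gamma_2)$ is similar to $\sum_id_ik_ik_i^T$, where $d_1=\gamma_2/(100+\gamma_2)$ and $d_2=d_3=\gamma_2/(1+\gamma_2)$. The first summand has norm at least $100\kappa^2d_2$, and the other two have total trace at most $27\kappa^2d_2$. The largest eigenvalue thus exceeds half the trace.

If $r\ne0$, the first two entries of $u_1$ are both nonzero. Hence $u_1$ is not an eigenvector of $\operatorname{diag}(100,1,1)$, and Rule (5) strictly improves on least squares at every $(\beta,\sigma^2)$. If $r=0$, no tuning rule dominates, so the eigenvector condition in Assumption 3 cannot simply be omitted.

## 7. Discussion

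For almost every design of rank at least three, the parameter-dependent improvement of Ryan and Culp (2015) over least squares can be replaced by a strict improvement from a single rule. Their second tuning parameter, which their risk analysis holds fixed, makes this possible under arbitrarily unbalanced shifts.

The results have three limitations. The constant in Theorem 4 is not optimized and can be very small when $\theta$ or $\tau_3/\tau_1$ is small, so no large practical gain is claimed. The null set of designs excluded from Theorem 8 is not fully classified. Finally, the converse for $\lambda_1>0$ concerns the conditional risk used by Ryan and Culp. It does not rule out improvements after averaging over active sets; see Liu (2026) for work on the labeled prediction risk of the lasso.

## Appendix A. Proofs

Constants $C$ may change from line to line and depend only on $X_L$, $X_U$ and $t$.

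### A.1 Joint Training Framework

**Proof of Proposition 1.** The columns of $O$ span the column space of $X_U$. Hence $X_U=OZ$, $ZG^{-1}Z^T=K$ and $P_{\gamma_2}=Z^TD(\gamma_2)Z$. The first two identities give the loss and the distribution of $x$. The normal equations of Problem (1) are
$$G\widehat\beta_{\gamma,0}+\gamma_1Z^TD(\gamma_2)Z\widehat\beta_{\gamma,0}=G\widehat\beta^{(\mathrm{OLS})}.$$
Multiplying by $ZG^{-1}$ gives the last claim. The inverse exists because $KD(\gamma_2)$ is similar to a positive definite matrix, and it is read as zero when $\gamma_1=\infty$. ■

### A.2 Geometry Results

**Proof of Proposition 2.** By homogeneity, take $\|z\|=1$. Put $b=\|B_2\|$. For $0\le s\le\delta$,
$$\|y(s)-z\|\le e^{\theta/16}-1\le\theta/8.$$
If $\|\Pi z\|\ge\theta/4$, then $\|\Pi y(s)\|\ge\theta/8$ throughout, and the average is at most $64/\theta^2$.

Otherwise $|z_1|\ge\sqrt{15}/4$, so $|y_1(s)|\ge3/4$ and $\|\Pi y(s)\|\le3\theta/8$ throughout. Let $n=\Pi B_2e_1/(\theta b)$, a unit vector orthogonal to $e_1$, and put $\psi(s)=n^Ty(s)$. Then $|\psi|\le\|\Pi y\|$ and
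$$|\psi'|=|\theta b\,y_1+n^TB_2\Pi y|\ge\tfrac34\theta b-\tfrac38\theta b=\tfrac38\theta b.$$
Thus $\psi$ is strictly monotone. Changing variables to $\psi$ bounds the average by
$$\frac1\delta\cdot\frac8{3\theta b}\int_{\mathbb R}\frac{d\psi}{(3\varepsilon/4)^2+\psi^2}=\frac{512\pi}{9\theta^2\varepsilon}\le\frac{180}{\theta^2\varepsilon}.\qquad■$$

**Proof of Proposition 3.** For a matrix $B$ and a smooth function $h$, put $h_s(z)=e^{-s\operatorname{tr}B}h(e^{-sB}z)$. Differentiation gives the transport identity
$$\partial_sh_s(z)=-\operatorname{div}\{h_s(z)Bz\}.\tag{6}$$
Let $q_T(z)=e^{-T\operatorname{tr}B_1}q(e^{-TB_1}z)$. Apply Identity (6) to the integrals in (2), integrating by parts in $s$ for the second. This gives
$$\operatorname{div}(f_1B_1z)=q-q_T,\qquad \operatorname{div}(f_2B_2z)=q_T-\rho,$$
where
$$\rho(z)=\frac1\delta\int_0^\delta\frac{e^{-T\operatorname{tr}B_1-s\operatorname{tr}B_2}}{1+\|e^{-TB_1}e^{-sB_2}z\|^2}\,ds.$$
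It suffices to show that $\rho\le q/2$.

Since $\operatorname{tr}B_2=\operatorname{tr}(KD_2K)>0$, we have $\rho\le e^{-T\operatorname{tr}B_1}\le1/4$. Next put $\varepsilon=e^{-T(\tau_1^2-\tau_2^2)}\le1$. Because $B_1=\operatorname{diag}(\tau_i^2)$,
$$\|e^{-TB_1}y\|^2\ge e^{-2T\tau_2^2}\big(\varepsilon^2y_1^2+\|\Pi y\|^2\big).$$
For $z\ne0$, Proposition 2 and the choice of $T$ now yield
$$\rho(z)\le\frac{180\,e^{-T\operatorname{tr}B_1+2T\tau_2^2}}{\theta^2\varepsilon\|z\|^2}=\frac{180\,e^{-T(\tau_3^2+\cdots+\tau_m^2)}}{\theta^2\|z\|^2}=\frac1{4\|z\|^2}.$$
Therefore $\rho\le\frac14\min(1,\|z\|^{-2})\le q/2$, which proves (3).

Bounds of the form (4) hold for $q$. They hold uniformly for $z\mapsto q(Qz)$ as $Q$ ranges over a compact set of invertible matrices. Integrating over $s$ proves them for $f_1$ and $f_2$. ■

### A.3 Performance Bounds

The next two proofs use only that $f_1,f_2$ are nonnegative and satisfy (3) and (4). For $0<\eta\le1$, define
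$$\Phi_j(\gamma)=I-(I+\gamma KD_j)^{-1},\qquad g_j(z)=\Phi_j(\eta f_j(z))\,z.$$
The matrix $KD_j$ is diagonalizable with positive eigenvalues, so $\Phi_j'$ and $\Phi_j''$ are bounded on $[0,\infty)$. Also $\Phi_j(0)=0$ and $\Phi_j'(0)=KD_j$. The chain rule and (4) give
$$\|\nabla^kg_j(z)\|\le C\eta(1+\|z\|)^{-1-k}\qquad(k=0,1,2).\tag{7}$$

The Jacobian $\nabla g_j=\Phi_j(\eta f_j)+\eta\Phi_j'(\eta f_j)z(\nabla f_j)^T$ differs from that of $\eta f_jKD_jz$ by at most
$$C\eta^2\big(f_j^2+f_j\|z\|\|\nabla f_j\|\big)\le C\eta^2q.$$
By (3), for all sufficiently small $\eta$ and all $z$,
$$\sum_{j=1}^2\operatorname{tr}\{K\nabla g_j(z)\}\ge\Big(\frac\eta2-C\eta^2\Big)q(z)\ge\frac\eta4\,q(z).\tag{8}$$

**Proof of Theorem 4.** Put $d=|L|-p$ and $z=x/\sqrt S$. The residual vector is independent of $x$ and symmetric about zero. Hence $x$, $S$ and $J$ are independent, $S\sim\sigma^2\chi_d^2$, and $J$ is uniform on $\{1,2\}$. By Proposition 1,
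$$Z\widehat\beta_{\hat\gamma,0}=x-\sqrt S\,g_J(z).$$
Expand the loss and integrate by parts in $x$ given $(S,J)$, which is justified by (7). Using (7) and (8),
$$\Delta=\sigma^2\,\mathbb E\sum_j\operatorname{tr}\{K\nabla g_j(z)\}-\frac12\,\mathbb E\sum_jS\|g_j(z)\|^2\ge\frac{\eta\sigma^2}4\,\mathbb Eq(z)-C\eta^2\,\mathbb E\{Sq(z)\}.$$

Integration by parts against the chi-squared density gives
$$\mathbb E\{S\psi(S)\}=\sigma^2\,\mathbb E\{d\,\psi(S)+2S\psi'(S)\}.$$
For fixed $x$, take $\psi(S)=q(z)=S/(S+\|x\|^2)$. Then $S\psi'\le\psi$, so $\mathbb E\{Sq(z)\}\le(d+2)\sigma^2\mathbb Eq(z)$. It follows that $\Delta\ge\eta\sigma^2\mathbb Eq(z)/8$ for all $\eta$ below a threshold $\eta_0$ that is free of $(\beta,\sigma^2)$.

Finally, the Cauchy–Schwarz inequality gives
$$\mathbb Eq(z)\ge\frac{(\mathbb ES)^2}{\mathbb E\{S(S+\|x\|^2)\}}=\frac{d\sigma^2}{(d+2+\operatorname{tr}K)\sigma^2+\|\mu\|^2}.$$
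Since $\|\mu\|=\|X_U\beta\|$, the theorem holds with $c=d/\{8(d+2+\operatorname{tr}K)\}$. ■

**Proof of Theorem 5.** First, for all $z,h\in\mathbb R^m$,
$$\|g_j(z+h)-g_j(z)-\nabla g_j(z)h\|\le C\eta\,q(z)\|h\|^2.\tag{9}$$
If $\|h\|\le(1+\|z\|)/2$, this follows from Taylor's theorem and (7). Otherwise (7) bounds the left side by $C\eta\{1+q(z)\|h\|\}$, and (9) follows from $\|h\|\ge1/2$ and $q(z)\|h\|^2\ge1/4$. We also use the elementary inequality $q(z+h)\le2q(z)(1+\|h\|^2)$.

The algebraic identities in Proposition 1 do not require normality. The vector $\xi=x-\mu$ has mean zero and covariance $\sigma^2K$, and $\mathbb E\|\xi\|^3\le CM$. With $z=\mu/a$, the gain is
$$\sum_j\mathbb E\Big\{a\,\xi^Tg_j(z+\xi/a)-\frac{a^2}2\|g_j(z+\xi/a)\|^2\Big\}.$$
Expand the first term by (9). Its constant part has mean zero, and its linear part has mean $\sigma^2\operatorname{tr}\{K\nabla g_j(z)\}$. By (7) and (8), the gain is therefore at least
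$$\eta\,q(\mu/a)\Big\{\frac{\sigma_0^2}4-\frac{CM}a-C\eta\big(a^2+M^{2/3}\big)\Big\}.$$
Choose $a\ge1$ large and then $\eta$ small, so that the term in braces is at least $\sigma_0^2/8$. The result follows because $q(\mu/a)\ge q(\mu)$. ■

**Proof of Proposition 6.** Take $\sigma=1$, $\beta_{\mathcal A}=b$, and all other coefficients zero. If $\mathcal A$ is empty, the supervised conditional risk is zero and the claim is immediate. Otherwise let $\mathcal Y$ be the set of responses in the event $\phi$. Let $s$ be its sign vector, with $s=0$ if $\lambda_1=0$, and let $\hat b(y)$ be the active part of the supervised estimate. Define
$$Q(y,b)=\|y-X_{L\mathcal A}b\|^2+\lambda_1s^Tb+\lambda_2\|b\|^2.$$
For $y\in\mathcal Y$, the optimality conditions make $\hat b$ a stationary point of $Q(y,\cdot)$. Hence
$$Q(y,b)=Q(y,\hat b)+(b-\hat b)^T(X_{L\mathcal A}^TX_{L\mathcal A}+\lambda_2I)(b-\hat b).$$
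On $\mathcal Y$ we have $\lambda_1s^T\hat b=\lambda_1\|\hat b\|_1$. Since $\lambda\ne0$ and $\|y\|\le\|y-X_{L\mathcal A}\hat b\|+\|X_L\|\|\hat b\|$, there are $c_1,c_2>0$ with $Q(y,\hat b)\ge c_1\|y\|-c_2$. Thus $e^{-Q/2}$ normalizes to a probability density on $\mathcal Y\times\mathbb R^{|\mathcal A|}$.

Under this density, $y$ given $b$ has the model distribution conditional on $\phi$. Also $b$ given $y$ is normal with mean $\hat b(y)$ and a fixed covariance. Every predictor $v(y)$ therefore satisfies
$$\mathbb E\|v-X_{U\mathcal A}b\|^2=\mathbb E\|X_{U\mathcal A}(\hat b-b)\|^2+\mathbb E\|v-X_{U\mathcal A}\hat b\|^2,$$
and the first term on the right is finite. If the conditional risk of $v$ is never larger than the supervised one, the last term must vanish. ■

The remaining converses use the submodel
$$\sigma=1,\qquad \beta=G^{-1}Z^TK^{-1}\mu,\qquad\mu\in\mathbb R^m.\tag{10}$$
In it, $Z\beta=\mu$, and $X_L\beta$ lies in the row space of $ZG^{-1}X_L^T$. The data are then equivalent to $(x,\zeta)$, where $\zeta$ is the component of $Y_L$ orthogonal to that row space. This component is independent of $x$, and its distribution does not depend on $\mu$.

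**Proof of Proposition 7.** In both cases $KD(\gamma_2)$ is diagonal with its largest entry first. This is clear for $\gamma_2=\infty$. For $G=g_0I$, the entries are $\tau_i\gamma_2/(g_0\tau_i+\gamma_2)$. The coordinates of the fit are therefore $(1-s_i)x_i$, with data-dependent $0\le s_i\le s_1\le1$.

Suppose that $\Delta\ge0$ on Submodel (10), that is,
$$\mathbb E\sum_is_i^2x_i^2\le2\,\mathbb E\sum_i(x_i-\mu_i)s_ix_i\qquad\text{for all }\mu.\tag{11}$$
By Cauchy–Schwarz, the left side is at most $4\operatorname{tr}K$. Every term in (11) is thus absolutely integrable under any proper prior.

*Step 1: reduction to one coordinate.* Put $\alpha=\tau_1/\sum_{i\ge2}\tau_i>1$. Independently for each $i\ge2$, draw $r_i$ with density proportional to $r^{-\alpha}$ on $(\sqrt{\tau_i},\infty)$, and then draw $\mu_i\sim N(0,r_i^2-\tau_i)$. The marginal density of $x_i$ is proportional to
$$\nu_i(w)=\int_{\sqrt{\tau_i}}^\infty r^{-\alpha-1}e^{-w^2/(2r^2)}\,dr.$$
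Integration by parts gives
$$0\le-w\nu_i'(w)=\int_{\sqrt{\tau_i}}^\infty r^{-\alpha}\,\partial_re^{-w^2/(2r^2)}\,dr\le\alpha\nu_i(w).$$
Since $\mathbb E(x_i-\mu_i\mid x,\zeta)=-\tau_i\nu_i'(x_i)/\nu_i(x_i)$, it follows that
$$\mathbb E\sum_{i\ge2}(x_i-\mu_i)s_ix_i\le\alpha\sum_{i\ge2}\tau_i\,\mathbb Es_1=\tau_1\mathbb Es_1.$$

Write $w=x_1/\sqrt{\tau_1}\sim N(v,1)$, where $v=\mu_1/\sqrt{\tau_1}$. The function $\bar s(w)=\mathbb E(s_1\mid w)\in[0,1]$ does not depend on $v$. Define the smooth functions $F_0(v)=\mathbb E\bar s(w)$ and $F_1(v)=\mathbb E\{w\bar s(w)\}$. They satisfy
$$F_0'=F_1-vF_0,\qquad F_1'=\mathbb E\{(w-v)w\bar s(w)\}.$$
Average (11) over the prior, drop the terms with $i\ge2$ on the left, and apply Jensen's inequality. The result is
$$F_1'+F_0\ge F_1^2/2.$$

*Step 2: the differential inequality.* Let $W=vF_1-F_0$. For $v>0$,
$$W'=v(F_1'+F_0)\ge vF_1^2/2.$$
Suppose that $W(v_0)>0$ for some $v_0>0$. Then $W$ stays positive and $F_1\ge W/v$ for $v\ge v_0$, so $(-1/W)'\ge1/(2v)$. This gives $1/W(v_0)\ge\frac12\log(v/v_0)$ for all $v>v_0$, which is impossible.

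Hence $W\le0$ on $(0,\infty)$. Equivalently,
$$\int\bar s(w)(vw-1)e^{vw}e^{-w^2/2}\,dw\le0\qquad(v>0).$$
The factor $(vw-1)e^{vw}$ is at least $-1$, and for each $w>0$ it tends to infinity with $v$. Fatou's lemma forces $\bar s=0$ almost everywhere on $(0,\infty)$. Reflection gives the same on $(-\infty,0)$.

Thus every $s_i$ vanishes for Lebesgue almost every $Y_L$. The gain is identically zero, so the rule does not dominate. ■

**Proof of Theorem 8.** Null sets may be identified by giving $X_U$ independent standard normal entries. Almost surely, $m=\min(p,|U|)$ and the nonzero singular values are distinct.

*Necessity.* Proposition 6 gives the first condition.

For the second, recall that $x\sim N(\mu,K)$ is an admissible estimator of $\mu$ under squared error loss when $m\le2$ (James and Stein, 1961; Brown, 1966). Suppose that a fit is nowhere worse than $x$ on Submodel (10) and differs from $x$ with positive probability. Its midpoint with $x$ then has strictly smaller risk. Averaging that midpoint over $\zeta$ contradicts admissibility.

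If $G=g_0I$, the $\tau_i$ are proportional to the squared singular values of $X_U$, which have a joint density. Thus $\tau_1\ne\sum_{i\ge2}\tau_i$ almost surely, and Proposition 7 gives the third condition.

*Sufficiency when $G$ is not a multiple of $I$.* Let $v_1,\ldots,v_m$ be the right singular vectors of $X_U$. If $u_1$ is an eigenvector of $X_UX_U^T$, it is a left singular vector, say the $j$th. Since it is also an eigenvector of $X_UG^{-1}X_U^T$, we get $v_i^TG^{-1}v_j=0$ for $i\ne j$.

Up to signs, each $(v_i,v_j)$ is a uniformly distributed orthonormal pair. Almost surely $v_j$ is not an eigenvector of $G^{-1}$, so $G^{-1}v_j$ has a nonzero component orthogonal to $v_j$. Given $v_j$, the event $v_i^TG^{-1}v_j=0$ then has probability zero. Assumption 3 therefore holds almost surely, and Theorem 4 applies.

*Sufficiency when $G=g_0I$ and $\tau_1<\sum_{i\ge2}\tau_i$.* This case falls under the classical trace condition, and a short proof is included for completeness. The matrix $B_2$ is diagonal with entries $\tau_i^2t/(g_0\tau_i+t)$, so $B_2/t\to K/g_0$ as $t\to0$. Fix $t$ so small that $\omega=\operatorname{tr}B_2-2\|B_2\|>0$, and put $T'=(\log2)/\omega$. In place of (2), take
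$$f_1=0,\qquad f_2(z)=\int_0^{T'}e^{-s\operatorname{tr}B_2}\,q(e^{-sB_2}z)\,ds.$$
Identity (6) and the inequality $q(e^{-T'B_2}z)\le e^{2T'\|B_2\|}q(z)$ give
$$\operatorname{div}(f_2B_2z)\ge(1-e^{-\omega T'})\,q=q/2.$$
Thus (3) and (4) hold, and the proof of Theorem 4 applies without change. ■

## References

Y Bakhtin and T Hurth. Invariant densities for dynamical systems with random switching. *Nonlinearity*, 25:2937–2952, 2012.

M Benaïm, S Le Borgne, F Malrieu, and P-A Zitt. Qualitative properties of certain piecewise deterministic Markov processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 51:1040–1075, 2015.

J Berger. Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *The Annals of Statistics*, 4:223–226, 1976.

P Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *The Annals of Statistics*, 9:1301–1309, 1981.

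M Bock. Minimax estimators of the mean of a multivariate normal distribution. *The Annals of Statistics*, 3:209–218, 1975.

L Brown. On the admissibility of invariant estimators of one or more location parameters. *The Annals of Mathematical Statistics*, 37:1087–1136, 1966.

G Casella. Minimax ridge regression estimation. *The Annals of Statistics*, 8:1036–1056, 1980.

G Casella. Condition numbers and minimax ridge regression estimators. *Journal of the American Statistical Association*, 80:753–758, 1985.

M Culp. On the semisupervised joint trained elastic net. *Journal of Computational and Graphical Statistics*, 22:300–318, 2013.

R Gill and B Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

C Hans. Bayesian lasso regression. *Biometrika*, 96:835–845, 2009.

A Hoerl and R Kennard. Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, 12:55–67, 1970.

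W James and C Stein. Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 361–379, 1961.

Q Lei, W Hu, and J Lee. Near-optimal linear regression under distribution shift. arXiv:2106.12108, 2021.

G Liu. Prediction suboptimality of the lasso in sparse linear regression. arXiv:2601.10100, 2026.

Y Liu, H Zhang, Q Chen, and C Fang. Optimal algorithms in linear regression under covariate shift: on the importance of precondition. arXiv:2502.09047, 2025.

Y Maruyama and W Strawderman. A new class of generalized Bayes minimax ridge regression estimators. *The Annals of Statistics*, 33:1753–1770, 2005.

P Patil, J-H Du, and R Tibshirani. Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233, 2024.

K Ryan and M Culp. On semi-supervised linear regression in covariate shift problems. *Journal of Machine Learning Research*, 16:3183–3217, 2015.

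C Stein. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9:1135–1151, 1981.

W Strawderman. Minimax adaptive generalized ridge regression estimators. *Journal of the American Statistical Association*, 73:623–627, 1978.

K Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, 2023.

D Yekutieli. Adjusted Bayesian inference for selected parameters. *Journal of the Royal Statistical Society Series B*, 74:515–541, 2012.
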